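\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bX}{\bm{X}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bu}{\bm{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}

\title{Estimating the margins faster than root-$n$ under wrapped-sum copulas with irregular densities in three or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wrapped-sum copula has density $f(u_1+\dots+u_d \bmod 1)$, where the generator $f$ is an arbitrary univariate density. We show that for $d\geq3$, the irregularity of $f$ governs how well the margins, assumed only to be continuous, can be estimated in the supremum distance. If $f$ is known, the rate $n^{-1/2}$ can be beaten exactly when $f$ has infinite Fisher information on the circle. Under a growth condition on the Hellinger modulus of $f$, we find the minimax rate; it is $(\log n/n)^{1/(1+s)}$ for a modulus of order $t^s$, $0<s<1$. If $f$ is only known to lie in a given class of generators that have such a modulus and are bounded above and below, the minimax rate is slower, but still polynomially faster than $n^{-1/2}$. We find it exactly for $s\neq1/4$, and up to logarithms at $s=1/4$, where it changes form. Finally, we give a confidence band that does not use $f$, is valid for every $f$, and has width of order at most $(\log n/n)^{1/(1+s)}$ whenever $f$ has a power-type singularity of order $s$. For the nowhere bounded density of Lalancette and Zimmerman, this band attains the minimax rate $(\log n/n)^{4/5}$.
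\end{abstract}

\section{Introduction}

Let $d\geq2$, and let $\bX=(X_1,\dots,X_d)$ be a random vector with continuous marginal distribution functions $\bF=(F_1,\dots,F_d)$. The variables $U_j:=F_j(X_j)$ are uniform on $[0,1]$, and their joint distribution function $C$ is the \emph{copula} of $\bX$. By the theorem of \citet{sklar},
\[
\Prob(X_1\leq x_1,\dots,X_d\leq x_d)=C\big(F_1(x_1),\dots,F_d(x_d)\big),
\]
and any copula may be paired with any margins. It is tempting to conclude that the copula has little to say about the margins.

Given $n$ independent copies of $\bX$, the empirical distribution functions estimate the margins with a uniform error of order $n^{-1/2}$. When $C$ has a sufficiently regular density, knowledge about $C$ can reduce the asymptotic variance, but the rate stays the same \citep{klaassen,chen,segers2008}. The earlier result closest to ours is due to \citet{einmahl}, who showed that some regularity is needed here: they designed a non-smooth copula under which the margins can be estimated at the rate $\log n/n$. Their example raises three questions. What kind of irregularity is responsible? Which rates lie between the two extremes? And does the copula have to be known?

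We study these questions in dimension $d\geq3$ for the copulas $C_f$ of \citet{lz2022}, developed further in \citet{lz2025}. We call them \emph{wrapped-sum copulas}, since their densities are
\[
c_f(\bu):=f\bigg(\sum_{j=1}^d u_j \bmod 1\bigg),\qquad \bu\in[0,1]^d,
\]
for an arbitrary density $f$ on $[0,1]$, the \emph{generator}. Lalancette and Zimmerman proved that $C_f$ always satisfies the smoothness condition of \citet{segers2012}, even for a generator $f^*$ that is unbounded on every interval. The empirical copula thus has its usual rate and a Gaussian limit however rough $f$ may be. We shall see that optimal estimators of the margins behave very differently. The relevant measure of roughness is the \emph{Hellinger modulus} of the periodic extension of $f$,
\[
\omega(t)=\omega_f(t):=\sup_{|y|\leq t}\bigg(\int_0^1\Big(\sqrt{f(x+y)}-\sqrt{f(x)}\Big)^2\dif x\bigg)^{1/2}.
\]

We prove three theorems, all for $d\geq 3$ and all uniform over continuous margins. They rest on one procedure, built in Section~\ref{sec:construction}, which halves the error of a given estimator. In Section~\ref{sub:known}, the generator is known. The rate $n^{-1/2}$ can then be improved if and only if $\omega(t)/t$ is unbounded. For non-uniform $f$ satisfying the growth condition \eqref{eq:growth}, the minimax rate is given by
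\begin{equation}\label{eq:rate}
n\,\delta\,\omega(\delta)=\log\big(e+\omega(\delta)/\delta\big).
\end{equation}
In particular it is $(\log n/n)^{1/(1+s)}$ when $\omega(t)\asymp t^s$ with $0<s<1$. Every exponent between $1/2$ and $1$ therefore occurs, and it does so already for continuous, positive copula densities.

In Section~\ref{sub:unknown}, we only know that $f$ is bounded above and below and that $\omega(t)\asymp t^s$, with given $s$ and given constants. The optimal exponent drops from $1/(1+s)$ to
\[
\max\bigg\{\frac{s+2}{4s+2},\ \frac{3}{4s+3}\bigg\},
\]
which still exceeds $1/2$. We also find the logarithmic factor, except at $s=1/4$. In Section~\ref{sub:band}, nothing is assumed about $f$. We give a confidence band that is valid for the whole family, and whose width is of order at most $(\log n/n)^{1/(1+s)}$ as soon as $f$ has one power-type singularity of order $s$. Section~\ref{sec:examples} treats the generators of \citet{lz2022}, including $f^*$. Section~\ref{sec:discussion} explains why the case $d=2$ must be excluded.

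Several ingredients are classical. Hellinger moduli determine rates in irregular parametric models \citep{ibragimov} and for linear functionals \citep{donoho}. Each pass of our procedure is a one-step correction with sample splitting, as in \citet{bickel1982}. Random sign priors and a threshold at smoothness $1/4$ are familiar from the estimation of quadratic functionals \citep{bickelritov}.

\subsection{Notation and conventions}

The dimension $d\geq3$ is fixed until Section~\ref{sec:discussion}. We write $\cF$ for the set of densities on $[0,1]$. Generators are extended with period $1$, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. If $\bX$ has copula $C_f$, then $W:=\sum_jU_j \bmod 1$ has density $f$, and
\begin{equation}\label{eq:indep}
W\text{ and any $d-1$ of the variables $U_1,\dots,U_d$ are mutually independent}
\end{equation}
\citep[Section~2.2]{lz2022}.

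The modulus $\omega$ is continuous, nondecreasing, subadditive and at most $\sqrt2$, with $\omega(0)=0$. Hence $\omega(Kt)\leq2K\omega(t)$ for $K\geq1$, and $\omega(t)/t$ is bounded away from $0$ on $(0,1]$ unless $f$ is uniform. We say that $f$ has \emph{finite Fisher information} if $\omega(t)/t$ is bounded. Equivalently, the periodic function $\sqrt f$ has a weak derivative in $L^2$.

An estimator $\hat\bF$ is a vector of $d$ step functions computed from $n$ independent copies of $\bX$. Its error is $\|\hat\bF-\bF\|:=\max_j\sup_x|\hat F_j(x)-F_j(x)|$. We do not insist on monotonicity, because passing to running suprema and truncating to $[0,1]$ cannot increase the error. For $\cG\subseteq\cF$, a sequence $\rho_n$ is \emph{attainable} over $\cG$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \inf_{\hat\bF}\ \sup_{f\in\cG}\sup_{\bF}\ \Prob\big(\|\hat\bF-\bF\|>M\rho_n\big)=0,
\]
where $\bF$ ranges over all continuous margins. It is \emph{unbeatable} if, for some $\varepsilon>0$,
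\[
\liminf_{n\to\infty}\ \inf_{\hat\bF}\ \sup_{f\in\cG}\sup_{\bF}\ \Prob\big(\|\hat\bF-\bF\|\geq\varepsilon\rho_n\big)>0.
\]
It is the \emph{minimax rate} if both hold. A known generator corresponds to $\cG=\{f\}$.

The letter $\kappa$ denotes positive constants that may change from line to line. These constants, and those implied by $\lesssim$ and $\asymp$, never depend on $n$ or $\bF$. In Section~\ref{sec:construction} they depend only on $d$.

We use Bernstein's inequality and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. The latter says that an empirical distribution function based on $m$ observations has uniform error above $x$ with probability at most $2e^{-2mx^2}$ \citep{massart}. For lower bounds we use $\int\min(p,q)\geq\frac12(\int\sqrt{pq})^2$, the bound $\KL(p\,\|\,q)\leq\int(p-q)^2/q$, and Fano's inequality: if $\KL(P_k\,\|\,P_0)\leq B$ for $1\leq k\leq N$, then every guess of $k$ has average error probability at least $1-(B+\log2)/\log N$ \citep[Chapter~2]{tsybakov}.

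\section{Construction of the estimators and basic properties}\label{sec:construction}

\subsection{The construction}\label{sub:construction}

An empirical distribution function is much more accurate over short distances than over long ones. We therefore cut each margin into blocks and trust the empirical increments inside each block. One unknown offset per block remains. An offset shifts the wrapped sums of the observations in its block, and the rougher $f$ is, the easier such a shift is to detect.

A \emph{pass} starts from an estimator $\hat\bF$ and a number $r$ with $\|\hat\bF-\bF\|\leq r$. It uses an integer $1\leq N\leq1/(4r)$ and two fresh batches of $m$ observations. All statements about a batch are conditional on the data used before it.

\medskip\noindent\textbf{First stage.} Put $x_{j0}:=-\infty$, $x_{jN}:=\infty$, and $x_{jk}:=\inf\{x:\hat F_j(x)\geq k/N\}$ for $0<k<N$. Define the blocks $B_{jk}:=(x_{jk},x_{j,k+1}]\cap\R$ for $0\leq k<N$, and the unobservable quantities
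\[
u_{jk}:=F_j(x_{jk}),\qquad e_{jk}:=k/N-u_{jk}.
\]
We have $e_{j0}=0$, and continuity of $F_j$ gives $|e_{jk}|\leq r$. Each block thus has probability between $1/(2N)$ and $3/(2N)$. With $\mathbb F_j$ the empirical margins of the first batch, let
\[
G_j(x):=k/N+\mathbb F_j(x)-\mathbb F_j(x_{jk}),\qquad x\in B_{jk}.
\]

\medskip\noindent\textbf{Second stage.} Choose a \emph{test function} $\psi$, that is, a periodic function with a Lipschitz derivative. Choose also a number $b\neq0$ meant to approximate its \emph{slope}
\[
\beta(\psi):=\EE\,\psi'(W).
\]
For each observation of the second batch, compute $Z:=\sum_jG_j(X_j)$. Let $S_{jk}$ be the average of $\psi(Z)$ over the observations with $X_j\in B_{jk}$, or $0$ if there are none. The pass returns
\[
\hat F^+_j(x):=G_j(x)-\frac{S_{jk}-S_{j0}}{b},\qquad x\in B_{jk}.
\]
It \emph{succeeds} if $\|\hat\bF^+-\bF\|\leq r/2$, and \emph{fails} otherwise.

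\medskip\noindent\textbf{The schedule.} Given a target $\delta\in[1/(2n),n^{-1/3}]$, put
\begin{equation}\label{eq:schedule}
r_\ell:=2^\ell\delta,\qquad m_\ell:=\lfloor2^{-\ell/2}n/20\rfloor,
\end{equation}
and let $\ell_0=O(\log n)$ be the least integer with $r_{\ell_0}\geq n^{-1/3}$. Start from the empirical margins of $\lfloor n/2\rfloor$ observations. By the DKW inequality, their error is at most $r_{\ell_0}$ with probability tending to $1$. Then make a pass with $(r,m)=(r_\ell,m_\ell)$ for $\ell=\ell_0,\dots,1$. Since $4\sum_{\ell\geq1}m_\ell<n/2$, each pass may use up to four batches. If every pass succeeds, the final error is at most $\delta$. Throughout the schedule, $r_\ell\leq2n^{-1/3}$ and $m_\ell\asymp2^{-\ell/2}n$.

\subsection{Some properties of a pass}\label{sub:properties}

Let $\alpha_j(u)+u$ be the empirical distribution function of the values of $U_j$ in the first batch. Almost surely $\mathbb F_j=F_j+\alpha_j\circ F_j$, so that
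\begin{equation}\label{eq:G}
G_j(x)-F_j(x)=e_{jk}+\alpha_j(F_j(x))-\alpha_j(u_{jk}),\qquad x\in B_{jk}.
\end{equation}
Define $h_j(u):=e_{jk}+\alpha_j(u)-\alpha_j(u_{jk})$ for $u_{jk}<u\leq u_{j,k+1}$, and extend $h_j$ and $\alpha_j$ periodically. A fresh observation then satisfies
\[
Z=W+H \pmod 1,\qquad H:=\sum_{j=1}^dh_j(U_j),
\]
almost surely. Let $E_1$ be the event that $|\alpha_j(u)-\alpha_j(u_{jk})|\leq r/16$ for all $j,k$ and all $u\in[u_{jk},u_{j,k+1}]$. On $E_1$ we have $|h_j|\leq2r$ and $|H|\leq2dr$. For a given $\tau\in(0,1)$, let $E_2$ be the event that
\[
\|h_j(\cdot+\tau)-h_j\|_2^2\leq17N\tau r^2,\qquad j=1,\dots,d.
\]

\begin{prop}\label{prop:first}
We have $\Prob(E_1^c)\lesssim Ne^{-\kappa mNr^2}$ and $\Prob(E_1\setminus E_2)\leq d/(mNr^2)$.
\end{prop}

\begin{proof}
Fix a block, with probability $p\asymp1/N$, and let $m'$ be the number of observations in it. On this block, $|\alpha_j(u)-\alpha_j(u_{jk})|\leq|m'/m-p|+(m'/m)\Delta$, where $\Delta$ is the Kolmogorov distance between the empirical and true conditional distributions on the block. As $r\leq p$, Bernstein's inequality gives $|m'/m-p|\leq r/32$ outside an event of probability $2e^{-\kappa mNr^2}$. In that case $m'\leq3m/N$, and the DKW inequality, applied given $m'$, bounds the probability of $(m'/m)\Delta>r/32$ by $2e^{-\kappa mNr^2}$. Summing over the $dN$ blocks proves the first claim.

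Next, $\EE\|\alpha_j(\cdot+\tau)-\alpha_j\|_2^2\leq\tau/m$. By Markov's inequality, this squared norm exceeds $N\tau r^2$ with probability at most $1/(mNr^2)$. The increments of $h_j$ and $\alpha_j$ over $[u,u+\tau]$ agree unless this interval contains some $u_{jk}$ modulo $1$. The exceptional $u$ have measure at most $N\tau$, and on $E_1$ every increment of $h_j$ is at most $4r$ in absolute value. The second claim follows.
\end{proof}

With the first batch held fixed, define
\begin{align*}
R_{jk}(\psi)&:=\EE\big[\psi(W+H)-\psi(W)-\psi'(W)H\,\big|\,X_j\in B_{jk}\big],\\
V_{jk}(\psi)&:=\EE\big[\psi(W+H)^2\,\big|\,X_j\in B_{jk}\big].
\end{align*}

\begin{prop}\label{prop:second}
Suppose that $E_1$ holds. Write $\beta=\beta(\psi)$, and suppose that for some $v>0$ and all $j,k$,
\begin{equation}\label{eq:conditions}
|\beta-b|\leq\frac{|b|}8,\qquad|R_{jk}(\psi)|\leq\frac{|\beta|r}{32},\qquad V_{jk}(\psi)\leq v,\qquad\|\psi\|_\infty|\beta|r\leq v.
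\end{equation}
Then the pass fails with probability $\lesssim N\exp\big(-\kappa mr^2\min\{N,\beta^2/(Nv)\}\big)$.
\end{prop}

\begin{proof}
Since $d\geq3$, the variables $W,U_j,U_l$ are independent for $l\neq j$, by \eqref{eq:indep}. Hence
\begin{equation}\label{eq:mean}
\EE[\psi(Z)\mid X_j\in B_{jk}]=\EE\,\psi(W)+\beta\sum_{l\neq j}\int_0^1h_l+\beta\,\EE[h_j(U_j)\mid X_j\in B_{jk}]+R_{jk}(\psi).
\end{equation}
The first two terms do not depend on $k$, and the conditional mean of $h_j(U_j)$ is within $r/16$ of $e_{jk}$.

A block receives fewer than $m/(4N)$ observations with probability at most $e^{-\kappa m/N}\leq e^{-\kappa mNr^2}$. Otherwise, Bernstein's inequality and the last two conditions in \eqref{eq:conditions} show that $S_{jk}$ is within $|\beta|r/32$ of \eqref{eq:mean}, except with probability $2\exp(-\kappa m\beta^2r^2/(Nv))$. When this holds for all blocks,
\[
\bigg|\frac{S_{jk}-S_{j0}}{\beta}-e_{jk}\bigg|\leq2\Big(\frac r{16}+\frac r{32}+\frac r{32}\Big)=\frac r4 .
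\]
The quotient is then at most $5r/4$ in absolute value, so replacing $\beta$ by $b$ changes it by at most $5r/32$. By \eqref{eq:G}, the new error is at most $r/16+r/4+5r/32<r/2$.
\end{proof}

For a test function that varies on the scale $\tau$, Taylor's formula bounds $R_{jk}$ by $(r/\tau)^2$ times the size of the function. This is not enough when the roughness of $f$ is spread over the whole circle, because the slope is then small through cancellation. The next lemma finds the same cancellation in the remainder.

\begin{lemm}\label{lemm:remainder}
Let $2dr\leq\tau<1$, and let $\chi$ be bounded, periodic and piecewise continuous. Put
\[
\psi_\chi(w):=\int_{-1}^1\chi(w+\tau y)(1-|y|)\dif y,\qquad\chi^*(w):=\sup_{|y|\leq2\tau}|\chi(w+y)|,\qquad\sigma^2:=\EE\,\chi^*(W)^2.
\]
On $E_1\cap E_2$, for all $j$ and $k$,
\[
V_{jk}(\psi_\chi)\leq\sigma^2,\qquad|R_{jk}(\psi_\chi)|\lesssim\sigma\,(r/\tau)^2\big(\omega(\tau)+N\tau\big).
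\]
\end{lemm}

\begin{proof}
As $|H|\leq\tau$, we have $|\psi_\chi(W+H)|\leq\chi^*(W)$. The first bound follows because $W$ is independent of $U_j$.

For the second, take $j=1$ by symmetry, and condition on $U_l$ for all $l\notin\{2,3\}$. Let $a$ and $\eta$ be the sums of $U_l$ and of $h_l(U_l)$ over these indices. The conditional density of $(U_2,U_3)$ at $(u,u')$ is $f(w)$, where $w:=a+u+u'$. Put
\[
T(w,z):=\int_0^z(z-y)\chi(w+y)\dif y,\qquad Q(w):=\sup_{|y|\leq\tau}|\chi(w+y)|.
\]
Since $\tau^2\psi_\chi''=\chi(\cdot+\tau)-2\chi+\chi(\cdot-\tau)$ almost everywhere, Taylor's formula gives
\[
\psi_\chi(w+z)-\psi_\chi(w)-\psi_\chi'(w)z=-\tau^{-2}\sum_{i,i'\in\{0,1\}}(-1)^{i+i'}T\big(w+(i-i')\tau,z\big).
\]
Take $z=\eta+h_2(u)+h_3(u')$ and integrate against $f(w)\dif u\dif u'$. In the term $(i,i')$, replace $u$ by $u-i\tau$ and $u'$ by $u'+i'\tau$. By periodicity, the conditional remainder equals
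\[
-\tau^{-2}\sum_{i,i'}(-1)^{i+i'}\int_0^1\!\!\int_0^1T(w,z_{ii'})\,f\big(w-(i-i')\tau\big)\dif u\dif u',
\]
where $z_{ii'}:=\eta+h_2(u-i\tau)+h_3(u'+i'\tau)$ satisfies $|z_{ii'}|\leq2dr\leq\tau$.

We have $|T(w,z_{ii'})|\leq2d^2r^2Q(w)$. Moreover, $Q$ and $Q(\cdot\pm\tau)$ are at most $\chi^*$, so the Cauchy--Schwarz inequality gives
\[
\int_0^1Q(w)\,|f(w\pm\tau)-f(w)|\dif w\leq2\sigma\,\omega(\tau).
\]
Replacing each $f(w\pm\tau)$ by $f(w)$ therefore costs $O(\sigma(r/\tau)^2\omega(\tau))$.

What remains is a mixed second difference of $T(w,\cdot)$, whose second derivative is bounded by $Q(w)$ on $[-\tau,\tau]$. Thus
\[
\bigg|\sum_{i,i'}(-1)^{i+i'}T(w,z_{ii'})\bigg|\leq Q(w)\,|h_2(u-\tau)-h_2(u)|\,|h_3(u'+\tau)-h_3(u')|.
\]
Integrate first over $u$, with $w$ fixed and $u'=w-a-u$. By the Cauchy--Schwarz inequality and $E_2$, the result is at most $17N\tau r^2Q(w)$. Since $\int_0^1Qf\leq\sigma$, this part contributes at most $17\sigma(r/\tau)^2N\tau$. Both bounds are uniform in the conditioning variables, which proves the lemma.
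\end{proof}

\section{Rates of convergence}\label{sec:rates}

\subsection{A known generator}\label{sub:known}

For non-uniform $f$, let $\delta_n$ be the smallest positive solution of \eqref{eq:rate}. That equation reads $\nu(\delta)=n$, where
\[
\nu(t):=\frac{\log(e+\omega(t)/t)}{t\,\omega(t)}.
\]
The properties of $\omega$ listed earlier show that $\delta_n$ exists, that $1/(2n)\leq\delta_n\lesssim n^{-1/2}$, and that
\begin{equation}\label{eq:nu}
\nu(Kt)\leq2\nu(t)/K,\qquad K\geq1.
\end{equation}
Constants in this subsection may depend on $f$.

\begin{theo}\label{theo:known}
Let $d\geq3$, and let the generator $f\in\cF$ be known.
\begin{enumerate}
\item If $f$ has finite Fisher information, the minimax rate is $n^{-1/2}$. Otherwise, some rate $\rho_n=o(n^{-1/2})$ is attainable.
\item If $f$ is not uniform, then $\delta_n$ is unbeatable. If moreover there is an integer $K_0$ such that
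\begin{equation}\label{eq:growth}
\omega(K_0t)\geq2\omega(t)\quad\text{for all sufficiently small }t>0,
\end{equation}
then $\delta_n$ is the minimax rate.
\end{enumerate}
\end{theo}

\begin{rem}
Condition \eqref{eq:growth} holds whenever $\omega$ is comparable near $0$ to a regularly varying function of positive index. It does not require $f$ to be bounded, positive or continuous anywhere. If $\omega(t)\asymp t^s$ with $0<s<1$, then $\delta_n\asymp(\log n/n)^{1/(1+s)}$.
\end{rem}

The proof needs a test function whose slope reflects the whole modulus. Let $1/\tau\geq8$ be an integer, and let $i$ run over the integers modulo $1/\tau$. Write $I_i:=[i\tau,(i+1)\tau)$, and let $\Lambda_i$ be the periodic tent of height $1$ and half-width $\tau$ centred at $i\tau$. With $q_i:=\EE\,\Lambda_i(W)$ and $0/0:=0$, define
\[
\chi_i:=\frac{q_i-q_{i+1}}{q_i+q_{i+1}},\qquad\chi:=\sum_i\chi_i\mathbf 1_{I_i},\qquad D_\tau:=\sum_i\frac{(q_i-q_{i+1})^2}{q_i+q_{i+1}}.
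\]

\begin{lemm}\label{lemm:test}
In the notation of Lemma~\ref{lemm:remainder}, we have $\|\psi_\chi\|_\infty\leq1$, $\beta(\psi_\chi)=D_\tau/\tau$, $\EE\,\psi_\chi(W)^2\leq D_\tau$ and $\sigma^2\leq60\,\omega(\tau)^2$. Furthermore, for every positive integer $K$,
\begin{equation}\label{eq:D}
\frac{\omega(K\tau)-6\omega(\tau)}{K}\leq\sqrt{D_\tau}\leq\sqrt2\,\omega(\tau).
\end{equation}
\end{lemm}

\begin{proof}
Put $g:=\sqrt f$ and $D':=\sum_i(\sqrt{q_i}-\sqrt{q_{i+1}})^2$, so that $D'\leq D_\tau\leq2D'$. The triangle inequality in $L^2(\Lambda_i\dif x)$ gives
\[
(\sqrt{q_i}-\sqrt{q_{i+1}})^2\leq\int_0^1\Lambda_i\,\big(g-g(\cdot+\tau)\big)^2 .
\]
The tents sum to $1$, so $D'\leq\omega(\tau)^2$. This is the upper bound in \eqref{eq:D}.

Let $\bar g$ equal $\sqrt{q_i/\tau}$ on $I_i$. As $\Lambda_i/\tau$ is a probability density, the same triangle inequality gives
\[
(\bar g(x)-g(x))^2\leq\frac1\tau\int_{-2\tau}^{\tau}\big(g(x+y)-g(x)\big)^2\dif y .
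\]
Hence $\|\bar g-g\|_2\leq3\omega(\tau)$. Also $\|\bar g(\cdot+y)-\bar g\|_2^2=D'|y|/\tau\leq D_\tau$ for $|y|\leq\tau$. It follows that $\omega(K\tau)\leq6\omega(\tau)+K\sqrt{D_\tau}$, which is the lower bound.

The bound $\|\psi_\chi\|_\infty\leq1$ holds because $|\chi|\leq1$. Differentiation gives $\psi_\chi'=\tau^{-1}\sum_i(\chi_i-\chi_{i-1})\Lambda_i$, and summation by parts gives the slope. Both $\mathbf 1_{I_i}$ and $\psi_{\mathbf 1_{I_i}}$ are at most $\Lambda_i+\Lambda_{i+1}$, and $\psi_\chi^2\leq\psi_{\chi^2}$ by Jensen's inequality. So $\EE\,\chi(W)^2$ and $\EE\,\psi_\chi(W)^2$ are both at most $\sum_i\chi_i^2(q_i+q_{i+1})=D_\tau$.

Finally, $(\chi^*)^2\leq\sum_{|l|\leq2}\chi(\cdot+l\tau)^2$. From $f\leq2f(\cdot+l\tau)+2(g-g(\cdot+l\tau))^2$ and $|\chi|\leq1$, we get
\[
\EE\,\chi(W+l\tau)^2\leq2D_\tau+2\omega(2\tau)^2\leq12\,\omega(\tau)^2 .
\]
Summing over the five values of $l$ bounds $\sigma^2$.
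\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:known}]
We prove the lower bounds first, and then the two upper bounds.

\textbf{Lower bounds.} Let $f$ be non-uniform, and put $\delta:=\varepsilon\delta_n$ and $N:=\lceil\omega(\delta)/\delta\rceil$. Then $N\delta\lesssim\omega(\delta)\to0$. For $1\leq k\leq N$, let $t_k$ be the symmetric tent of height $\delta$ on $[(k-1)/N,k/N]$. For $\theta\in\{0,1\}^N$, take
\[
F_1(x)=x+\sum_{k=1}^N\theta_kt_k(x),\qquad0\leq x\leq1,
\]
and let the other margins be uniform. The density of $\bX$ is $F_1'(x_1)f(F_1(x_1)+x_2+\dots+x_d)$.

For every $\theta$, the variable $X_1$ falls in the $k$th interval with probability $1/N$. Given this event, the law of $\bX$ depends only on $\theta_k$. The square roots of its two possible densities are at $L^2$ distance at most $2N\delta+\omega(\delta)$. Their Hellinger affinity is therefore at least $e^{-K\omega(\delta)^2}$, for a constant $K$ not depending on $\varepsilon$.

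Give $\theta$ the uniform prior, and condition on the interval in which each observation falls. Let $n_k$ be the resulting counts. We face $N$ independent testing problems, and the $k$th has Bayes error at least $\frac14e^{-2Kn_k\omega(\delta)^2}$. By convexity, the probability of recovering all of $\theta$ is at most
\[
\exp\bigg(-\frac14\sum_ke^{-2Kn_k\omega(\delta)^2}\bigg)\leq\exp\bigg(-\frac N4e^{-2Kn\omega(\delta)^2/N}\bigg).
\]
By \eqref{eq:nu}, $n\omega(\delta)^2/N\leq n\delta\omega(\delta)\leq2\varepsilon\log(e+N)$. For small $\varepsilon$, the last display is thus at most $e^{-\sqrt N/8}\leq e^{-1/8}$. An estimator with error below $\delta/2$ would recover $\theta$, so $\delta_n$ is unbeatable.

If $f$ is non-uniform with finite Fisher information, then $\delta_n\asymp n^{-1/2}$. If $f$ is uniform, the same argument applies with $N=1$ and $\delta=n^{-1/2}$, the affinity being $1-O(1/n)$. In both cases the empirical margins attain $n^{-1/2}$.

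\textbf{Upper bound under \eqref{eq:growth}.} Taking $K=K_0^3$ in \eqref{eq:D} shows that $D_\tau\asymp\omega(\tau)^2$ for small $\tau$. In a pass with error $r$, choose $\tau\in[Lr,2Lr]$ with $1/\tau$ an integer, where $L\geq2d$ is a constant. Take
\[
N=\lceil\omega(\tau)/\tau\rceil,\qquad\psi=\psi_\chi,\qquad b=\beta=D_\tau/\tau,\qquad v=60\,\omega(\tau)^2 .
\]
Then $N\tau\lesssim\omega(\tau)$, and $Nr\leq1/4$ for large $n$. On $E_1\cap E_2$, Lemmas~\ref{lemm:remainder} and~\ref{lemm:test} give $V_{jk}\leq v$ and
\[
|R_{jk}|\lesssim(r/\tau)^2\omega(\tau)^2\lesssim\beta r/L .
\]
So \eqref{eq:conditions} holds once $L$ is large enough, and we fix such an $L$. Both $N$ and $\beta^2/(Nv)$ are now of order $\omega(r)/r$. By Propositions~\ref{prop:first} and~\ref{prop:second}, the pass fails with probability
\[
\lesssim\frac{\omega(r)}{r}\,e^{-\kappa mr\omega(r)}+\frac1{mr\omega(r)} .
\]
This is $O(1/\lambda)$ when $\lambda:=m/\nu(r)$ is large. Run the schedule \eqref{eq:schedule} with target $M\delta_n$. By \eqref{eq:nu}, pass $\ell$ has $\lambda\gtrsim M2^{\ell/2}$. The total failure probability is therefore $O(1/M)+o(1)$.

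\textbf{Upper bound for infinite Fisher information.} Fix $t>0$ and take $K=\lceil t/\tau\rceil$ in \eqref{eq:D}. We obtain $\liminf_{\tau\to0}\sqrt{D_\tau}/\tau\geq\omega(t)/t$, and hence $\sqrt{D_\tau}/\tau\to\infty$. Given $N$, fix $\tau$ with $\sqrt{D_\tau}/\tau\geq N$. Use this $N$, the test function $\psi_\chi$ and $b=\beta$ in every pass.

As $\psi_\chi$ and $\psi_\chi'$ are fixed Lipschitz functions, on $E_1$ we have $R_{jk}=O(r^2)$ and $V_{jk}\leq D_\tau+O(r)$. For large $n$, \eqref{eq:conditions} thus holds with $v=2D_\tau$, and $\beta^2/(Nv)\geq N/2$. Each pass fails with probability $\lesssim Ne^{-\kappa mNr^2}$, with constants depending only on $d$. For the target $N^{-1/4}n^{-1/2}$, these probabilities add up to
\[
\lesssim\sum_{\ell\geq1}N\exp\big(-\kappa2^{3\ell/2}\sqrt N\big),
\]
which tends to $0$ as $N\to\infty$. It remains to let $N$ grow sufficiently slowly with $n$.
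\end{proof}

\subsection{An unknown generator}\label{sub:unknown}

For $0<s<1$ and $A>1$, consider the class
\[
\cG_{s,A}:=\big\{f\in\cF:\ A^{-1}\leq f\leq A,\ \text{ and }\ A^{-1}t^s\leq\omega_f(t)\leq At^s\ \text{ for }0<t\leq1\big\}.
\]
Each member, if known, would give the rate $(\log n/n)^{1/(1+s)}$. In this subsection, estimators and constants may depend on $s$ and $A$, but not on $f$.

\begin{theo}\label{theo:unknown}
Let $d\geq3$ and $0<s<1$, and let $A$ be sufficiently large in terms of $s$. The rate
\[
\rho_n:=\begin{cases}\big(n^{-3}\log^2n\big)^{1/(4s+3)},&0<s<1/4,\\[3pt] n^{-(s+2)/(4s+2)}\sqrt{\log n},&1/4\leq s<1,\end{cases}
\]
is attainable over $\cG_{s,A}$. If $s\neq1/4$, it is the minimax rate. If $s=1/4$, then $n^{-3/4}(\log n)^{-3}$ is unbeatable.
\end{theo}

\begin{rem}
In a regular symmetric location model, ignorance of the error density costs nothing asymptotically \citep{stone}. Here it costs a power of $n$. The oscillations of $f$ can only be learned individually down to the scale $n^{-1/(2s+1)}$, and for $s>1/4$ finer scales do not improve the rate. For $s<1/4$ they do, although no single oscillation at those scales can be estimated reliably in the worst case.
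\end{rem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:unknown}]
We run the schedule \eqref{eq:schedule} with target $M\rho_n$. In each pass, $\psi$ and $b$ are learned between the two stages.

\textbf{Parameters.} Let $L\geq2d$ be a constant. Until $L$ is fixed below, constants implied by $\lesssim$ do not depend on it, while $n$ is large in terms of $L$. Put $\tau_0:=Lr$ if $s<1/4$, and $\tau_0:=(r^2/\log n)^{1/(s+2)}$ otherwise. Choose $\tau\in[\tau_0,2\tau_0]$ with $1/\tau$ an integer, and set
\[
\bar m:=\Big\lceil\big(\tau^{1-4s}r^{-4}\log^2n\big)^{1/3}\Big\rceil,\qquad N:=\Big\lceil\big(\bar m\,\tau^{4s-1}\big)^{1/2}\Big\rceil .
\]
Then $\bar mNr^2\geq\log n$. For $s\geq1/4$ we have $\bar m\asymp\tau^{-2s-1}$ and $r/\tau\leq n^{-\kappa}$. For $s<1/4$ and each $L$, the order of $\bar m$ is $\tau^{-1-4s/3}(\log n)^{2/3}$. In both cases, since $r\leq2n^{-1/3}$,
\begin{equation}\label{eq:facts}
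\tau\geq Lr,\qquad\bar m\tau^{2s+1}\lesssim1,\qquad\bar m\tau^{2s}r\leq n^{-\kappa},\qquad\min\{\bar m\tau,\ \bar m\tau^{2s+1/2}\}\geq n^{\kappa}.
\end{equation}
Also $N^2\asymp\bar m\tau^{4s-1}$, so that $N\tau\lesssim\tau^s$ and $Nr\leq1/4$. We now fix a first batch for which $E_1\cap E_2$ holds.

\textbf{The ideal test function.} Let $\cT$ be the space of real trigonometric polynomials of degree at most $1/(2\tau)$, and let $P$ be the orthogonal projection onto $\cT$. Each $\phi\in\cT$ satisfies $\tau\|\phi'\|_2\leq\pi\|\phi\|_2$ and $\|\phi\|_\infty\lesssim\tau^{-1/2}\|\phi\|_2$.

The map $\chi\mapsto\psi_\chi$ multiplies each Fourier coefficient in this range by a number in $[4/\pi^2,1]$. Hence $\phi=\psi_\chi$ for some $\chi\in\cT$ with $\|\chi\|_2\lesssim\|\phi\|_2$, and $\|\chi^*\|_2\leq\|\chi\|_2+4\tau\|\chi'\|_2\lesssim\|\phi\|_2$. As $f\leq A$, Lemma~\ref{lemm:remainder} gives
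\begin{equation}\label{eq:trig}
V_{jk}(\phi)\lesssim\|\phi\|_2^2,\qquad|R_{jk}(\phi)|\lesssim(r/\tau)^2\tau^s\|\phi\|_2,\qquad\phi\in\cT.
\end{equation}

Put $\psi_0:=-\tau(Pf)'$, so that $\tau\beta(\phi)=\langle\phi,\psi_0\rangle$ on $\cT$. We claim that
\begin{equation}\label{eq:psi0}
\|\psi_0\|_2\asymp\tau^s.
\end{equation}
Because $f$ is bounded above and below, $\sup_{|y|\leq t}\|f(\cdot+y)-f\|_2\asymp t^s$. Parseval's identity for the shift $y=\tau$ gives $\|\psi_0\|_2\lesssim\tau^s$. Averaged over $y\in[0,\tau]$, it gives $\|f-Pf\|_2\lesssim\tau^s$. It follows that $(K\tau)^s\lesssim\tau^s+K\|\psi_0\|_2$ for $1\leq K\leq1/\tau$, and a large constant $K$ yields \eqref{eq:psi0}.

\textbf{Learning the test function.} Take $\bar m$ fresh values of $Z$. Let $\hat\psi$ be the element of $\cT$ such that $\langle\phi,\hat\psi\rangle$ is the average of $\tau\phi'(Z)$ for every $\phi\in\cT$. Let $\tilde\psi$ be an independent copy, computed from $\bar m$ more observations. The second stage will use $\psi=\hat\psi$ and $b=\langle\hat\psi,\tilde\psi\rangle/\tau$.

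Write $\psi_1:=\EE\,\hat\psi$. Apply \eqref{eq:mean} to $\tau\phi'$ and average over the blocks of one margin. With \eqref{eq:trig} and \eqref{eq:psi0}, this gives
\[
|\langle\phi,\psi_1-\psi_0\rangle|\leq2dr\,|\beta(\tau\phi')|+\max_k|R_{1k}(\tau\phi')|\lesssim(r/\tau)\,\tau^s\|\phi\|_2 .
\]
Thus $\|\psi_1-\psi_0\|_2\lesssim\tau^s/L$.

If $\|\phi\|_2=1$, the variable $\tau\phi'(Z)$ has bounded second moment by \eqref{eq:trig}, and its absolute value is $\lesssim\tau^{-1/2}$. By Bernstein's inequality and \eqref{eq:facts}, for each fixed $\phi\in\cT$,
\begin{equation}\label{eq:weak}
|\langle\phi,\hat\psi-\psi_0\rangle|\lesssim\tau^s\|\phi\|_2/L
\end{equation}
outside an event of probability $2\exp(-n^\kappa)$. Summing variances over an orthonormal basis of $\cT$, and using $\tau^{2s}\lesssim1/(\bar m\tau)$, we also get
\begin{equation}\label{eq:norm}
\EE\|\hat\psi\|_2^2\lesssim\frac1{\bar m\tau},\qquad\EE\langle\hat\psi,\tilde\psi-\psi_1\rangle^2\lesssim\frac1{\bar m^2\tau}\leq n^{-\kappa}\tau^{4s}.
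\end{equation}

Apply \eqref{eq:weak} to $\psi_0$, to $\psi_1-\psi_0$, and to the $dN$ elements of $\cT$ that represent the linear forms $R_{jk}$. Apply Chebyshev's inequality to the second quantity in \eqref{eq:norm}. With probability $1-O(n^{-\kappa})$, the slope $\beta=\beta(\hat\psi)$ then satisfies
\begin{align*}
\tau\beta&=\|\psi_0\|_2^2+O(\tau^{2s}/L),\\
\tau(b-\beta)&=\langle\hat\psi,\psi_1-\psi_0\rangle+\langle\hat\psi,\tilde\psi-\psi_1\rangle=O(\tau^{2s}/L),\\
|R_{jk}(\hat\psi)|&\lesssim(r/\tau)^2\tau^{2s}\leq r\tau^{2s-1}/L .
\end{align*}
We fix $L$ so large that $\beta\asymp\tau^{2s-1}$ and the first two conditions in \eqref{eq:conditions} hold.

\textbf{The failure probability.} Put $\lambda:=m/\bar m$. The definition of $\rho_n$ gives $\bar m\lesssim n\rho_n/r$ for $r\geq\rho_n$. Hence $\lambda\gtrsim M2^{\ell/2}$ in pass $\ell$. In particular, for large $M$ the two learning samples fit in the schedule.

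By \eqref{eq:norm} and Markov's inequality, $\|\hat\psi\|_2^2\leq\sqrt\lambda/(\bar m\tau)$ except with probability $O(\lambda^{-1/2})$. By \eqref{eq:trig}, the third condition in \eqref{eq:conditions} then holds with $v\asymp\sqrt\lambda/(\bar m\tau)$.

For the fourth condition, $\hat\psi(w)$ is the average of $-\tau\mathcal K'(w-Z)$, where $\mathcal K$ is the Dirichlet kernel of $\cT$. It satisfies $|\tau\mathcal K'(x)|\lesssim1/(\tau+|x|)$ for $|x|\leq1/2$. Each cell $[i\tau,(i+1)\tau)$ contains $Z\bmod1$ with probability at most $3A\tau$. Since $\bar m\tau\geq n^\kappa$, all cell frequencies are at most $6A\tau$ with probability $1-O(n^{-\kappa})$. In that case $\|\hat\psi\|_\infty\lesssim\log n$, and \eqref{eq:facts} gives $\|\hat\psi\|_\infty\beta r/v\lesssim\bar m\tau^{2s}r\log n\to0$.

Finally, $\beta^2/(Nv)\asymp N/\sqrt\lambda$, and so $mr^2\min\{N,\beta^2/(Nv)\}\gtrsim\sqrt\lambda\log n$. By Propositions~\ref{prop:first} and~\ref{prop:second}, for large $M$ the pass fails with probability $\lesssim\lambda^{-1/2}+n^{-\kappa}$. The sum over all passes is $O(M^{-1/2})+o(1)$.
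\end{proof}

For the lower bound, we draw the generator at random. Fix a non-zero $C^1$ function $\varphi$ supported in $[0,1]$, with $|\varphi|\leq1$ and $\int\varphi=0$, such that the functions
\[
\varphi_{ji}(x):=\varphi(2^jx-i),\qquad j\geq0,\quad0\leq i<2^j,
\]
are mutually orthogonal. A compactly supported wavelet of \citet{daubechies}, dyadically rescaled and normalized, has these properties. We extend the $\varphi_{ji}$ periodically, and we let $\xi_{ji}$ be independent uniform signs. The next lemma measures how visible a shift is at a single scale.

\begin{lemm}\label{lemm:kl}
Let $\tau=2^{-j}$, $0<a\leq1/2$ and $n'\leq n$. Given the signs, let $W_1,\dots,W_{n'}$ be independent with density $1+a\sum_i\xi_{ji}\varphi_{ji}$. Let $y_1,\dots,y_{n'}\in[0,\delta]$ be fixed numbers, of which $k$ are non-zero, and put $Y_l:=W_l-y_l\bmod1$. The unconditional laws of the vectors $(Y_l)$ and $(W_l)$ satisfy
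\[
\KL\big(\mathcal L(Y)\,\|\,\mathcal L(W)\big)\lesssim k\,a^2\min\{1,n\tau a^2\}\,\eta^2,\qquad\eta:=\min\{1,\delta/\tau\}.
\]
\end{lemm}

\begin{proof}
For $\Phi=\sum_i\theta_i\varphi_{ji}$ and $|y|\leq\delta$, disjointness of the supports gives
\begin{equation}\label{eq:shift}
\|\Phi\|_2^2\leq\tau\sum_i\theta_i^2,\qquad\|\Phi(\cdot+y)-\Phi\|_2^2\leq\min\big\{4\|\Phi\|_2^2,\ \delta^2\|\Phi'\|_2^2\big\}\lesssim\eta^2\tau\sum_i\theta_i^2 .
\end{equation}
All univariate densities below are at least $1/2$, so their divergences are at most twice their squared $L^2$ distances. Revealing the signs can only increase the divergence, and this gives the bound $O(ka^2\eta^2)$. We may therefore assume that $n\tau a^2\leq1$.

Order the observations so that those with $y_l=0$ come first. Given $W_{<l}=w$, the signs are independent, and the density of $W_l$ is
\[
\pi(\cdot\mid w)=1+a\sum_i\tanh\big(\Gamma_i(w)\big)\varphi_{ji},\qquad\Gamma_i(w):=\sum_{l'<l}g_i(w_{l'}),\qquad g_i:=\artanh(a\varphi_{ji}).
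\]
By the chain rule, the divergence is the sum over $l$ of
\[
\EE\,\KL\big(\pi(\cdot+y_l\mid W_{<l})\,\big\|\,\pi(\cdot\mid Y_{<l})\big).
\]
The terms with $y_l=0$ vanish. By \eqref{eq:shift} and the Lipschitz property of $\tanh$, each of the other $k$ terms is
\begin{equation}\label{eq:term}
\lesssim a^2\tau\sum_i\EE\Big[\eta^2\,\Gamma_i(W_{<l})^2+\big(\Gamma_i(W_{<l})-\Gamma_i(Y_{<l})\big)^2\Big].
\end{equation}

Now condition on the signs, so that the $W_{l'}$ are independent with a density within $a$ of $1$. The function $g_i$ is $O(a)$, is supported on an interval of length $\tau$, and has integral $O(\tau a^3)$. So $g_i(W_{l'})$ has mean and second moment $O(\tau a^2)$. Similarly, $g_i-g_i(\cdot-y_{l'})$ is $O(a\eta)$, is supported on a set of measure at most $2\tau$, and has integral $0$. Its value at $W_{l'}$ has mean $O(\tau a^2\eta)$ and second moment $O(\tau a^2\eta^2)$. Since $n\tau a^2\leq1$, each expectation in \eqref{eq:term} is $O(n\tau a^2\eta^2)$. There are $1/\tau$ indices $i$, and the lemma follows.
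\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{theo:unknown}]
Let $\delta:=\varepsilon\rho_n$ if $s\neq1/4$, and $\delta:=\varepsilon n^{-3/4}(\log n)^{-3}$ if $s=1/4$. Put $\tau_n:=n^{-1/(2s+1)}$, which exceeds $\delta$ for large $n$. Let $\tau_*:=\delta$ if $s<1/4$ and $\tau_*:=\tau_n$ otherwise.

\textbf{The prior.} For a small constant $a=a(s)>0$, set
\[
f:=1+a\sum_{j\geq0}2^{-js}\sum_i\xi_{ji}\varphi_{ji}.
\]
Then $1/2\leq f\leq3/2$, and $|f(x+y)-f(x)|\lesssim\sum_j2^{-js}\min\{1,2^j|y|\}\lesssim|y|^s$. In the other direction, let $\tau=2^{-j}$, and write $f_I$ for the mean of $f$ on a dyadic interval $I$ of length $\tau$. Orthogonality gives
\[
\sup_{|y|\leq\tau}\|f(\cdot+y)-f\|_2^2\geq\sum_I\int_I(f-f_I)^2\geq\sum_i\frac{\langle f,\varphi_{ji}\rangle^2}{\|\varphi_{ji}\|_2^2}\asymp\tau^{2s}.
\]
Hence $f\in\cG_{s,A}$ for every choice of signs, provided $A$ is large in terms of $s$.

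Let $j_*:=\lceil\log_2(1/\tau_*)\rceil$, and let $(w_j)_{j\geq0}$ be the probability vector proportional to $(1+j)^{-2}+(1+|j-j_*|)^{-2}$. Put $a_j:=a2^{-js}/w_j$. We take $a$ small enough that $a_j\leq1/2$ for all $j$ and $n$. Then $f$ is the mixture, with weights $w_j$, of the densities $1+a_j\sum_i\xi_{ji}\varphi_{ji}$.

\textbf{The alternatives.} Let $N:=\lceil(n\tau_*^{4s-1})^{1/2}\rceil$, so that $N\geq n^\kappa$ and $N\delta\to0$. Use the tents $t_1,\dots,t_N$ from the proof of Theorem~\ref{theo:known}, and put $t_0:=0$. Let $P_k$ be the law of the sample, averaged over the signs, when $F_1(x)=x+t_k(x)$ and the other margins are uniform.

An observation is equivalent to $(X_1,\dots,X_{d-1},Y)$, where $Y:=\sum_jX_j=W-t_k(X_1)$ modulo $1$. By \eqref{eq:indep}, the first $d-1$ coordinates are independent of $W$ and of the signs. They contribute at most $n\int(t_k')^2=4nN\delta^2$ to $\KL(P_k\,\|\,P_0)$.

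Condition on these coordinates, and reveal the mixture component $j$ from which each $W$ was drawn. This can only increase the divergence. The components are now independent, and on average $nw_j/N$ observations of component $j$ are shifted. Lemma~\ref{lemm:kl} gives
\[
\KL(P_k\,\|\,P_0)\lesssim nN\delta^2+\frac nN\sum_{j\geq0}w_j^{-3}\,\gamma(2^{-j}),\qquad\gamma(\tau):=\begin{cases}\delta^2\tau^{2s-2},&\tau\geq\tau_n,\\ n\delta^2\tau^{4s-1},&\delta\leq\tau\leq\tau_n,\\ n\tau^{4s+1},&\tau\leq\delta.\end{cases}
\]
If $s\neq1/4$, then $\gamma(2^{-j})$ decays geometrically on both sides of $j_*$, while $w_j^{-3}\lesssim(1+|j-j_*|)^6$. The sum is thus $\lesssim\gamma(\tau_*)\asymp N^2\delta^2$, and
\[
\KL(P_k\,\|\,P_0)\lesssim nN\delta^2\asymp n^{3/2}\tau_*^{2s-1/2}\delta^2\leq\varepsilon\log n .
\]
If $s=1/4$, then $\gamma$ is constant over $O(\log n)$ levels. The sum is $\lesssim N^2\delta^2\log^7n$, and our choice of $\delta$ again gives $\KL(P_k\,\|\,P_0)\lesssim\varepsilon\log n$.

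For small $\varepsilon$ and large $n$, Fano's inequality shows that any guess of $k\in\{1,\dots,N\}$ is wrong with average probability at least $1/2$. An estimator with error below $\delta/2$ would identify $k$. Averaging over the signs cannot exceed the supremum over $\cG_{s,A}$, so the proof is complete.
\end{proof}

\subsection{A confidence band for all generators}\label{sub:band}

The generators in the last proof are hard to learn because their roughness is spread thinly over the circle. When roughness is concentrated at a point, the data can locate it and certify that a pass will succeed.

We say that $f$ has a \emph{singularity of order} $s\in(0,1)$ at $x_0$ if the limits
\[
a_+:=\lim_{t\downarrow0}t^{-2s}\int_{x_0}^{x_0+t}f,\qquad a_-:=\lim_{t\downarrow0}t^{-2s}\int_{x_0-t}^{x_0}f
\]
exist, are finite and are not both zero, with $a_+\neq a_-$ if $s=1/2$. Typical cases are poles ($s<1/2$), jumps ($s=1/2$) and steep zeros ($s>1/2$). Nothing is required of $f$ away from $x_0$.

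\begin{theo}\label{theo:band}
Let $d\geq3$. There are an estimator $\hat\bF$ and a half-width $\hat r\leq2\sqrt{\log n/n}$, both computed from the data alone, with the following properties.
\begin{enumerate}
\item $\Prob(\|\hat\bF-\bF\|>\hat r)=O(1/n)$, uniformly over all $f\in\cF$ and all continuous margins.
\item If $f$ has a singularity of order $s$, there is a constant $M=M(f,d)$ such that, uniformly over all continuous margins,
\[
\Prob\Big(\hat r>M(\log n/n)^{1/(1+s)}\Big)=O(1/n).
\]
\end{enumerate}
\end{theo}

\begin{proof}
We describe the procedure, and then check its coverage and its width.

\textbf{The procedure.} Fix a smooth non-zero function $\phi:\R\to[0,1]$, supported in $[-1,1]$, with $|\phi'|,|\phi''|\leq1$. A \emph{candidate} is a pair $(x,\tau)$ of multiples of $1/n$ with $0\leq x<1$ and $0<\tau\leq1/8$. Its test function $\psi$ is the periodic version of $\phi((\cdot-x)/\tau)$. Let $L$ be a large constant depending only on $d$, and put $L_n:=L\log n$.

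Start from the empirical margins of $\lfloor n/2\rfloor$ observations, with $r=2\sqrt{\log n/n}$ and $m=1$. A \emph{trial} uses three fresh batches of size $m$. In the first, compute $Y:=\sum_j\hat F_j(X_j)$ for each observation. For each candidate, let $b$ be the average of $\psi'(Y)$, and let $\hat p$ be the proportion of values of $Y$ within $3\tau$ of $x$ on the circle. Put
\[
v:=2\hat p+\frac{L_n}m,\qquad N:=\Big\lceil\frac{L_n}{mr^2}\Big\rceil.
\]
The candidate is \emph{accepted} if
\begin{equation}\label{eq:accept}
Nr\leq1/4,\qquad Lrv\leq\tau^2|b|,\qquad L_nNv\leq mb^2r^2 .
\end{equation}
If no candidate is accepted, double $m$. Otherwise, take the first accepted candidate and make a pass with its $(N,\psi,b)$ on the other two batches. Then halve $r$ and reset $m$ to $1$. When too few observations remain for the next trial, return the current $\hat\bF$ and $\hat r:=r$.

\textbf{Coverage.} By the DKW inequality, the initial bound $\|\hat\bF-\bF\|\leq r$ fails with probability $O(1/n)$. There are at most $n$ trials. It is thus enough to show that a trial which starts from a valid bound ends with one, except with probability $O(n^{-2})$.

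In such a trial, $Y$ is within $dr$ of $W$ on the circle. Let $p:=\EE\,\hat p$. There are at most $n^2$ candidates. If $L$ is large, Bernstein's inequality shows that with probability $1-O(n^{-2})$ they all satisfy
\begin{equation}\label{eq:good}
p\leq v\leq3p+\frac{2L_n}m,\qquad|b-\EE\,\psi'(Y)|\leq\frac1\tau\sqrt{\frac{vL_n}{m}} .
\end{equation}

Suppose that $2dr\leq\tau$. Then $\psi$ vanishes on $[W-2dr,W+2dr]$ unless $W$ is within $2\tau$ of $x$. The latter event has probability at most $p$ and is independent of each $U_j$. By Taylor's formula, on \eqref{eq:good},
\begin{equation}\label{eq:b}
|b-\beta|\leq\frac{drv}{\tau^2}+\frac1\tau\sqrt{\frac{vL_n}m},
\end{equation}
and on $E_1$ we also have $|R_{jk}|\leq2d^2r^2v/\tau^2$ and $V_{jk}\leq v$.

We always have $|b|\leq\hat p/\tau\leq v/\tau$. An accepted candidate therefore has $r\leq\tau/L$, and the bounds just obtained apply to it. With \eqref{eq:accept}, they give
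\[
|b-\beta|\leq\frac{(d+1)|b|}L,\qquad|R_{jk}|\leq\frac{2d^2|b|r}L,\qquad\|\psi\|_\infty|b|r\leq\frac vL .
\]
For large $L$, conditions \eqref{eq:conditions} follow. Moreover, $mNr^2\geq L_n$ and $m\beta^2r^2/(Nv)\geq L_n/2$. The first of these and $Nr\leq1/4$ give $N\leq m/(16L_n)\leq n$. By Propositions~\ref{prop:first} and~\ref{prop:second}, the pass fails with probability $\lesssim n^{1-\kappa L}$, which is $O(n^{-2})$ for large $L$.

\textbf{Width.} We work on the event, of probability $1-O(1/n)$, that every trial starts from a valid bound and satisfies \eqref{eq:good}. Constants may now depend on $f$.

As $\tau\downarrow0$, the measures $\tau^{1-2s}f(x_0+\tau y)\dif y$ converge vaguely to the measure $\mu$ with density $2s\,a_\pm|y|^{2s-1}$ on the two half-lines. The function $z\mapsto\int\phi(y-z)\,\mu(\dif y)$ is not constant. Indeed, at infinity it tends to $0$ if $s<1/2$, it has two different limits if $s=1/2$, and it is unbounded if $s>1/2$. So there is a $z$ with $\int\phi'(y-z)\,\mu(\dif y)\neq0$.

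Consider a trial with $r\geq(\log n/n)^{1/(1+s)}$ and $m\geq K'r^{-1-s}\log n$. Take a candidate with $\tau\in[Kr,2Kr]$ and $x$ nearest to $x_0+z\tau$. The constants $K\geq2d$ and $K'\geq2L$ are chosen below. As $n\to\infty$, we have $\tau\to0$ and $n\tau\to\infty$ uniformly in $r$. Vague convergence therefore gives $|\beta|\gtrsim\tau^{2s-1}$ and $p\lesssim\tau^{2s}$, with constants not depending on $K$ or $K'$.

Since $s<1$, we have $L_n/m=o(\tau^{2s})$. By \eqref{eq:good} and \eqref{eq:b},
\[
v\lesssim\tau^{2s},\qquad|b-\beta|\lesssim\big(1/K+o(1)\big)\tau^{2s-1}.
\]
Fix $K$ so large that $|b|\gtrsim\tau^{2s-1}$ and the second condition in \eqref{eq:accept} holds. For large $n$ we have $N\leq r^{s-1}$, which gives the first condition. Finally, $L_nNv\lesssim r^{3s-1}\log n$, whereas $mb^2r^2\gtrsim K'r^{3s-1}\log n$. The third condition thus holds for large $K'$, and the candidate is accepted.

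Because $m$ is doubled after each rejection, halving such an $r$ takes at most $12K'r^{-1-s}\log n$ observations. Summed over the successive values $r\geq M(\log n/n)^{1/(1+s)}$, this is at most $24K'n/M$. For $M\geq48K'$, the data cannot run out before $r$ falls below that level.
\end{proof}

\begin{rem}
All our estimators use the data only through comparisons within each coordinate. Their values at the sample points are therefore functions of the ranks. In other words, the ranks determine all the unobserved variables $U_j$ in the sample to the accuracy stated in the three theorems, whereas the usual normalized ranks are off by order $n^{-1/2}$.
\end{rem}

\section{Examples of generators}\label{sec:examples}

\subsection{Simple examples}

A singularity of order $s$ forces $\omega(t)\gtrsim t^s$. To see this, take two unit intervals $J$ and $J+z$ to which the limit measure $\mu$ of the last proof gives different masses. The triangle inequality in $L^2$ gives
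\[
\omega(|z|t)\geq\bigg|\bigg(\int_{x_0+tJ}f\bigg)^{1/2}-\bigg(\int_{x_0+t(J+z)}f\bigg)^{1/2}\bigg|\asymp t^s .
\]

Let $f$ be a non-uniform $\mathrm{Beta}(\gamma_1,\gamma_2)$ density, and put $\gamma:=\min\{\gamma_1,\gamma_2\}$. Bounding $f$ near the endpoints and $(\sqrt f)'$ elsewhere gives
\[
\omega(t)^2\lesssim t^\gamma+t^2\int_t^1x^{\gamma-3}\dif x .
\]
If $\gamma<2$, there is a singularity of order $\gamma/2$ at $0$, so $\omega(t)\asymp t^{\gamma/2}$. If $\gamma=2$, the bound is also sharp, since $|(\sqrt f)'|\asymp x^{-1/2}$ at distance $x$ from one endpoint. If $\gamma>2$, the Fisher information is finite.

The non-uniform step generators of \citet{lz2022} have $\omega(t)\asymp t^{1/2}$. For a continuous example, let $0<s<1$ and take the Weierstrass density
\[
f(x)=1+\frac{1-2^{-s}}2\sum_{j\geq0}2^{-js}\cos(2^{j+1}\pi x).
\]
It lies between $1/2$ and $3/2$, and Parseval's identity gives $\omega(t)\asymp t^s$. Theorem~\ref{theo:known} yields the following minimax rates for $d\geq3$ and a known generator.

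\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Generator&Order of $\omega(t)$&Minimax rate\\
\hline
Beta, $\gamma>2$&$t$&$n^{-1/2}$\\
Beta, $\gamma=2$&$t\sqrt{\log(1/t)}$&$n^{-1/2}(\log n)^{-1/4}(\log\log n)^{1/2}$\\
Non-uniform Beta, $\gamma<2$&$t^{\gamma/2}$&$(\log n/n)^{2/(2+\gamma)}$\\
Non-uniform step function&$t^{1/2}$&$(\log n/n)^{2/3}$\\
Weierstrass&$t^s$&$(\log n/n)^{1/(1+s)}$\\
\hline
\end{tabular}
\end{center}

In the third and fourth rows, the band of Theorem~\ref{theo:band} attains the same rate without knowledge of $f$.

\subsection{A nowhere bounded generator}

Let $f_0(x):=1/(2\sqrt x)$ on $(0,1)$, extended periodically. Up to a null set, the generator $f^*$ of \citet[Section~3.2]{lz2022} is
\[
f^*(x)=\sum_{q\in\mathbb Q\cap(0,1)}w_q\,\frac{f_0(x+q)+f_0(-x-q)}2,
\]
where the weights $w_q$ are positive and sum to $1$. The density $c_{f^*}$ is unbounded on every nonempty open subset of the cube.

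\begin{prop}
Let $d\geq3$. For every choice of weights, the minimax rate under the known copula $C_{f^*}$ is $(\log n/n)^{4/5}$. The band of Theorem~\ref{theo:band} attains this rate.
\end{prop}

\begin{proof}
The density $f_0$ is $\mathrm{Beta}(1/2,1)$. The modulus is unchanged by translations and reflections, and the squared Hellinger distance is jointly convex. Hence $\omega_{f^*}(t)\leq\omega_{f_0}(t)\lesssim t^{1/4}$.

Fix $q$ and put $x_0:=1-q$. Every translate or reflection of $f_0$ gives mass at most $\sqrt t$ to an interval of length $t$. Those whose pole is not at $x_0$ give mass $O(t)$ to $[x_0-t,x_0+t]$. By dominated convergence, $f^*$ has a singularity of order $1/4$ at $x_0$, with $a_+=a_-=w_q/2$. Thus $\omega_{f^*}(t)\asymp t^{1/4}$, and Theorems~\ref{theo:known} and~\ref{theo:band} apply.
\end{proof}

\section{Discussion}\label{sec:discussion}

Within the wrapped-sum family in dimension $d\geq3$, the smoothness of the copula and that of its density answer different statistical questions. The first gives the empirical copula its usual limit theory. The second decides whether the margins can be estimated faster than $n^{-1/2}$. The results carry over to the densities $f(\sum_j\pm u_j\bmod1)$ with known signs, by reflecting the relevant coordinates.

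The restriction $d\geq3$ cannot be removed. Take $d=2$ and $f(x)=x+1/2$ on $[0,1)$, so that $\omega(t)\asymp t^{1/2}$. The margins $F_1(x)=x+\varepsilon x(1-x)$ and $F_2(y)=y-\varepsilon y(1-y)$ satisfy
\[
F_1(x)+F_2(y)-1=(x+y-1)\big(1-\varepsilon(x-y)\big).
\]
They leave the line of discontinuity in place. The joint density is bounded below and changes by $O(\varepsilon)$ uniformly, so $n^{-1/2}$ is unbeatable. In two dimensions an error in one margin can thus be offset by an error in the other, which \eqref{eq:indep} rules out in higher dimensions.

Some questions are not settled here. Without \eqref{eq:growth}, we have the dichotomy and the lower bound of Theorem~\ref{theo:known}, but no matching upper bound. Theorem~\ref{theo:unknown} leaves a logarithmic gap at $s=1/4$, and its estimator uses $s$ and $A$. We also do not know how its rate changes for $s<1/4$ if the generators may vanish or be unbounded.

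\begin{thebibliography}{99}

\bibitem[Bickel(1982)]{bickel1982}
Bickel, P.~J. (1982). On adaptive estimation. \emph{The Annals of Statistics} 10(3), 647--671.

\bibitem[Bickel and Ritov(1988)]{bickelritov}
Bickel, P.~J. and Y.~Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a, Series A} 50(3), 381--393.

\bibitem[Chen et~al.(2006)]{chen}
Chen, X., Y.~Fan, and V.~Tsyrennikov (2006). Efficient estimation of semiparametric multivariate copula models. \emph{Journal of the American Statistical Association} 101(475), 1228--1240.

\bibitem[Daubechies(1988)]{daubechies}
Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. \emph{Communications on Pure and Applied Mathematics} 41(7), 909--996.

\bibitem[Donoho and Liu(1991)]{donoho}
Donoho, D.~L. and R.~C. Liu (1991). Geometrizing rates of convergence, II. \emph{The Annals of Statistics} 19(2), 633--667.

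\bibitem[Einmahl and van~den Akker(2011)]{einmahl}
Einmahl, J.~H.~J. and R.~van~den Akker (2011). Superefficient estimation of the marginals by exploiting knowledge on the copula. \emph{Journal of Multivariate Analysis} 102(9), 1315--1319.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov}
Ibragimov, I.~A. and R.~Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Klaassen and Wellner(1997)]{klaassen}
Klaassen, C.~A.~J. and J.~A. Wellner (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3(1), 55--77.

\bibitem[Lalancette and Zimmerman(2022)]{lz2022}
Lalancette, M. and R.~Zimmerman (2022). A new family of smooth copulas with arbitrarily irregular densities. arXiv:2204.04336.

\bibitem[Lalancette and Zimmerman(2025)]{lz2025}
Lalancette, M. and R.~Zimmerman (2025). A tractable family of smooth copulas with rotational dependence: properties, inference, and application. arXiv:2509.26635.

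\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability} 18(3), 1269--1283.

\bibitem[Segers(2012)]{segers2012}
Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18(3), 764--782.

\bibitem[Segers et~al.(2008)]{segers2008}
Segers, J., R.~van~den Akker, and B.~J.~M. Werker (2008). Improving upon the marginal empirical distribution functions when the copula is known. CentER Discussion Paper, Tilburg University.

\bibitem[Sklar(1959)]{sklar}
Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris} 8, 229--231.

\bibitem[Stone(1975)]{stone}
Stone, C.~J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{The Annals of Statistics} 3(2), 267--284.

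\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
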